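# Leader Selection for Prescribed Performance Tracking: Order-Optimal Speed with Bounded Inputs on Every Connected Undirected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, how fast $k$ leaders can move a network of $n$ first order agents whose followers only run the consensus protocol. If all relative positions of neighbours and all leader inputs must stay within a constant bound $\rho$, the best sustained speed lies between $k\rho/(96n)$ and $k\rho/n$ on every fixed connected undirected graph. For bounded degree and $k\le n/2$, unlimited inputs do not improve this order. Starting from consensus on the reference, a proportional law meets the bounds for every reference slower than the first of these speeds. Decaying performance functions are also covered, provided the decay rate is at most a small constant times $(k/n)^2$ and the initial state satisfies an explicit margin. The leaders are obtained by applying a committee selection theorem from voting theory to random walks. With larger constants, they can be computed in expected polynomial time. They also give a gain of $O((n/k)\ln(2n/k))$ from arbitrary bounded disturbances to relative positions.

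## I. INTRODUCTION

Under the first order consensus protocol [15], each agent moves towards its neighbours and the centroid of the network stays where it is. To take the network anywhere else, some agents must receive an external input. These agents are called *leaders*, and the others are called *followers*. If the leaders move too fast, some link is stretched beyond its admissible length, and this link may be far from every leader.

Three lines of work on such systems are relevant here. The first studies controllability [18], which places no limit on the transient. The second selects leaders to optimize an aggregate index, such as coherence [16], convergence error or rate [7], [17], or a sum of hitting times [11]. The third asks how many leaders are needed to drag a group to a goal without losing a link. Gustavi, Dimarogonas, Egerstedt and Hu [10] give sufficient conditions on the leader-to-follower ratio and on the attraction to the goal, first for complete graphs and then for certain incomplete ones.

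Prescribed performance control (PPC) [1] keeps an error inside a given time-varying bound. It was applied to consensus with all agents actuated in [13], [14]. Chen and Dimarogonas [3] proposed to actuate only the leaders, and gave sufficient conditions on trees. They remarked that the leaders can influence where the agents gather, and they listed graphs with cycles and leader selection as open directions. Their later work treats formations [4] and gives topological conditions, also for graphs with cycles, for their law to reach a static formation from every admissible initial state [5]. These results do not say how far or how fast a given number of leaders can move the network.

In this work we show that, once the leaders are placed well, the topology affects the answer only by a constant factor. Let $v^*(\mathcal G,k)$ be the best speed that $k$ leaders can sustain when relative positions and inputs are bounded by one. We prove that
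$$\frac{k}{96\,n}\le v^*(\mathcal G,k)\le\frac kn$$
for every connected undirected graph $\mathcal G$. The upper bound is a conservation law. The difficulty is the lower bound: on a graph with cycles, the pull of many leaders can concentrate on a single edge, and the followers do nothing to relieve it.

To prevent this, we regard each trajectory of a random walk as a voter who ranks the agents, and elect the leaders using a theorem of Jiang, Munagala and Wang [12]. To our knowledge, this link between committee selection and edgewise performance is new. The contributions are:

i) a leader selection criterion that can be met on every connected undirected graph and that bounds all edges, inputs and tracking errors at once;

ii) the speed law above, and a version for slowly decaying performance functions that determines the order of the range of reachable gathering points;

iii) a bound for arbitrary bounded disturbances, which loses a logarithmic factor.

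Section II states the problem. Section III contains the results and their proofs, Section IV gives two analytical examples, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$. We write $\mathcal N_i$ for the neighbourhood of $i$, $\Delta$ for the maximum degree, and $L$ for the Laplacian. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones. For an edge $(i,j)$ and a vector $x$, put $x_{ij}=x_i-x_j$. Inequalities between vectors or matrices are entrywise. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm.

We use two standard facts about a symmetric positive definite matrix $M$ with nonpositive off-diagonal entries: $M^{-1}\ge0$, and $e^{-Mt}\ge0$ for $t\ge0$. The second gives the *comparison principle*: the solution of $\dot z=-Mz+f$ is monotone in $z(0)$ and $f$. Both facts also apply to principal submatrices of $M$.

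### B. System Description

Let $S\subseteq\mathcal V$ be the set of leaders, with $|S|=k\ge1$. As in [3], the dynamics are
$$\dot x=-Lx+Bu,\tag{1}$$
where $B$ has the columns $e_p$, $p\in S$. Thus a follower obeys $\dot x_i=\sum_{j\in\mathcal N_i}(x_j-x_i)$, and a leader $p$ has the additional input $u_p$. The following holds throughout.

**Assumption 1.** The graph $\mathcal G$ is fixed and connected.

Define
$$A=L+BB^T,\qquad H=A^{-1},\qquad \tau=H\mathbf 1.\tag{2}$$
The matrix $A$ is positive definite, $H\ge0$, and $A\mathbf 1$ is the indicator vector of $S$. If the leaders pursue a target of unit speed with $u_p=t-x_p$, the steady motion is $x=t\mathbf 1-\tau$. So $\tau_i$ is the lag of agent $i$, and for a leader it is also the input. These inputs sum to $n$.

### C. Prescribed Performance Control

The performance requirement is
$$|x_{ij}(t)|<\rho(t)\qquad\text{for all }(i,j)\in\mathcal E,\ t\ge0,\tag{3}$$
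where
$$\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty,\qquad \rho_0>0,\quad 0\le\rho_\infty\le\rho_0,\quad l>0.\tag{4}$$
Constant bounds are included. Since $\dot\rho\ge-l\rho$, we have
$$\rho(t-\theta)\le e^{l\theta}\rho(t),\qquad 0\le\theta\le t.\tag{5}$$
For a scalar error $\varepsilon$ with bound $\varrho(t)$, the PPC law of [3], [13] takes the form
$$u=-\frac{\gamma}{\varrho}\,T'\!\Big(\frac{\varepsilon}{\varrho}\Big)\,T\Big(\frac{\varepsilon}{\varrho}\Big),\qquad T(\zeta)=\ln\frac{1+\zeta}{1-\zeta},\quad\gamma>0.\tag{6}$$

### D. Problem Statement

Each leader knows its own position and the current value of a reference $r(t)$, as it must if the destination is to be prescribed. The followers know neither $r$ nor $\rho$. The graph is known when the leaders are selected.

Call a speed $v\ge0$ *attainable* with $k$ leaders if, for some leader set of size $k$ and some locally integrable input, the solution of (1) with $x(0)=0$ satisfies (3) with $\rho\equiv1$ and
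$$\sup_{t\ge0}\|x(t)-vt\mathbf 1\|<\infty.$$
Let $v^\circ(\mathcal G,k)$ be the supremum of the attainable speeds. Let $v^*(\mathcal G,k)$ be the supremum when we also require $|u_p(t)|\le1$, so that no input exceeds the pull of one fully stretched link. For another constant bound $\rho$, both speeds are multiplied by $\rho$.

**Problem 1.** Determine the order of $v^*(\mathcal G,k)$. Find leaders and a control law that track references of this speed while maintaining (3).

## III. MAIN RESULTS

We first select the leaders and then design their inputs. The selection criterion asks how much work a follower would take over if it were promoted.

**Definition 1.** The *load* of a follower $a$ is $\tau_a/(1+H_{aa})$. A nonempty leader set is *$m$-balanced* if every follower has load at most $m$.

The Sherman–Morrison formula gives
$$(A+e_ae_a^T)^{-1}e_a=\frac{He_a}{1+H_{aa}}.\tag{7}$$
Hence the load is the input that $a$ would supply at unit speed with the leader set $S\cup\{a\}$. It is a finite-gain version of the harmonic influence centrality of [19].

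We need two lemmas. For a linear order on $\mathcal V$, write $a\prec S$ if $a$ strictly precedes every element of $S$. This is false if $a\in S$ and true if $S$ is empty. The first lemma is due to Jiang, Munagala and Wang [12] and uses the stable lotteries of [6]. A better constant is obtained in [2]. We include a proof, following [12], because it is needed for the algorithm below.

**Lemma 1** ([12]). *Let $\pi$ be a probability distribution on the linear orders of $\mathcal V$, and let $1\le k\le n$. There is a set $S$ of size $k$ such that $\pi(a\prec S)\le16/k$ for all $a\in\mathcal V$.*

*Proof.* Let $\mu$ be a measure on the orders, with total mass $|\mu|$, and let $\kappa\ge0$ be an integer. There is a random set $Q$ of size at most $\kappa$ such that
$$\mathbb E\,\mu(a\prec Q)\le\frac{|\mu|}{\kappa+1}\qquad\text{for all }a.\tag{8}$$
By the minimax theorem, it suffices to achieve this bound on average when $a$ is drawn from a given distribution $q$. Let $Q$ consist of $\kappa$ further independent draws from $q$. In any fixed order, $a$ is strictly first among the $\kappa+1$ draws with probability at most $1/(\kappa+1)$. This proves (8).

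Call $a$ *early* in an order if $\mathbb P_Q(a\prec Q)>1/4$ for that order. By (8), the orders in which a given $a$ is early have mass at most $4|\mu|/(\kappa+1)$.

Say that a realization of $Q$ *serves* an order if every $a\prec Q$ is early in it. If it fails to serve the order, then the first vertex that is not early precedes $Q$, an event of probability at most $1/4$. Therefore some realization leaves mass at most $|\mu|/4$ unserved.

Apply this at stages $s=0,1,\dots$, with $\kappa_s=\lfloor k/2^{s+1}\rfloor$ and with $\mu$ the restriction of $\pi$ to the orders not yet served. At stage $s$ we have $|\mu|\le4^{-s}$. When $\kappa_s=0$, all vertices are early, all remaining orders are served, and we stop.

Let $S$ be the union of the chosen realizations, so that $|S|\le k$. If $a\prec S$ in some order, then $a$ was early at the stage at which that order was served. Thus
$$\pi(a\prec S)\le\sum_{s\ge0}4\cdot4^{-s}\,\frac{2^{s+1}}{k}=\frac{16}{k}.$$
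Enlarging $S$ to size $k$ preserves this bound. ∎

The second lemma collects standard properties of electrical networks [8].

**Lemma 2.** *Let $\sigma\ge0$ and $R=(A+\sigma I)^{-1}$. Then $0\le R_{ba}\le R_{aa}$ for all $a,b$. For an edge $(i,j)$, the vector $\varphi=R(e_i-e_j)$ satisfies*
$$0\le\varphi_i\le R_{ii},\qquad 0\le-\varphi_j\le R_{jj},\qquad \varphi_i-\varphi_j\le1,\tag{9}$$
$$\varphi_j\frac{Re_j}{R_{jj}}\le\varphi\le\varphi_i\frac{Re_i}{R_{ii}}.\tag{10}$$
*In particular, $\|\varphi\|\le1$.*

*Proof.* Put $M=A+\sigma I$. If $f_a=0$ and $(Mf)_b\ge0$ for all $b\ne a$, then $f\ge0$, because the corresponding principal submatrix has a nonnegative inverse.

Taking $f=R_{aa}\mathbf 1-Re_a$ gives $R_{ba}\le R_{aa}$, and hence the first two parts of (9). The third follows from
$$\varphi_i-\varphi_j=\varphi^TM\varphi\ge(\varphi_i-\varphi_j)^2.$$
The vector $f=\varphi_iRe_i/R_{ii}-\varphi$ vanishes at $i$, and $Mf$ agrees with $e_j$ away from $i$. This proves the upper bound in (10). Exchanging $i$ and $j$ gives the lower bound. ∎

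**Theorem 1.** *Under Assumption 1, for every $1\le k\le n$ there is a $(16n/k)$-balanced set of $k$ leaders. Moreover, every $m$-balanced set with $m\ge2$ satisfies*
$$\|H(e_i-e_j)\|_1\le6m\qquad\text{for all }(i,j)\in\mathcal E,\tag{11}$$
$$\|He_p\|_1=\tau_p\le3m\qquad\text{for all }p\in S,\tag{12}$$
$$\|H\|=\|\tau\|\le3m^2.\tag{13}$$

*Proof.* Run the continuous-time random walk with generator $-L$ from a uniformly random vertex. Give each vertex an independent exponential threshold of mean one. A vertex *rings* when the total time that the walk has spent there reaches its threshold. Almost surely, all vertices ring at distinct finite times. Let $\pi$ be the law of the order in which they ring.

For a nonempty set $U$, put $A_U=L+\sum_{a\in U}e_ae_a^T$. Stopping the walk at the first ring in $U$ amounts to killing it at rate one on $U$. For a walk started at $b$, the vertex $a\in U$ therefore rings first within $U$ with probability
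$$\int_0^\infty(e^{-A_Ut})_{ba}\,dt=(A_U^{-1})_{ba}.\tag{14}$$
Take $U=S\cup\{a\}$ with $a\notin S$, average over $b$, and use (7). This gives
$$\pi(a\prec S)=\frac1n\cdot\frac{\tau_a}{1+H_{aa}}.\tag{15}$$
The distribution $\pi$ does not depend on $S$. Lemma 1 thus yields a $(16n/k)$-balanced set.

Now let $S$ be $m$-balanced. Since $\sum_{p\in S}H_{pa}=\mathbf 1^TAHe_a=1$, we have $H_{pa}\le1$ for every leader $p$. By Lemma 2 and symmetry, each column of $H$ changes by at most one along an edge. Hence
$$H_{aa}\le1+\operatorname{dist}(a,S).\tag{16}$$

To prove (12), let $p$ maximize $\tau$ over $S$. Row $p$ of $A\tau=\mathbf 1$ reads
$$\tau_p+\sum_{j\in\mathcal N_p}(\tau_p-\tau_j)=1.$$
If $\tau_p>1$, some neighbour $j$ has $\tau_j>\tau_p$. This neighbour is a follower, and $H_{jj}\le2$ by (16). So $\tau_p<\tau_j\le3m$, which proves (12). Together with Definition 1, this shows that $\tau_a\le3m\max\{1,H_{aa}\}$ for every agent, or equivalently
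$$\min\{1,H_{aa}\}\,\frac{\tau_a}{H_{aa}}\le3m\qquad\text{for all }a\in\mathcal V.\tag{17}$$

To prove (11), let $\varphi=H(e_i-e_j)$. By (10),
$$\|\varphi\|_1\le\varphi_i\frac{\tau_i}{H_{ii}}+|\varphi_j|\frac{\tau_j}{H_{jj}}.$$
Each term is at most $3m$, by (9) and (17).

To prove (13), let $a$ be a follower, and put $h=H_{aa}$ and $d=\operatorname{dist}(a,S)$. At the $s$-th vertex of a shortest path from $a$ to $S$, the column $He_a$ is at least $h-s$. Since $d+1\ge h$ by (16),
$$\frac{h^2}{2}\le\sum_{s=0}^{d}\max\{h-s,0\}\le\tau_a\le m(1+h).$$
It follows that $h\le2m+1$, and so $\tau_a\le m(2m+2)\le3m^2$. For leaders, use (12). ∎

**Remark 1.** On a tree, one can delete $k$ agents so that no remaining component has more than $n/k$ agents, which suggests where the leaders should go. With cycles, no such separation need exist. For example, deleting $o(n)$ agents from a bounded-degree expander leaves a component of size $n-o(n)$. Theorem 1 requires neither a separation nor a degree bound.

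We now turn to the control law. Put $\xi=x(0)-r(0)\mathbf 1$ and define
$$x^d(t)=r(t)\mathbf 1+e^{-lt}\xi,\qquad u_p=x_p^d-x_p,\quad p\in S.\tag{18}$$
Leader $p$ uses only $r$, $l$ and its own position. The law needs no model of the graph, no derivative of $r$, and no communication between leaders.

**Theorem 2.** *Consider (1) under Assumption 1 with an $m$-balanced leader set, $m\ge2$, and put $\nu=1/(32m)$. Let $\rho$ be as in (4), and let $r$ be locally absolutely continuous. Suppose that*
$$l\le\frac1{18m^2},\qquad|\dot r(t)|\le\nu\rho(t)\quad\text{for almost all }t,\tag{19}$$
*and that the initial state satisfies*
$$\max_{(i,j)\in\mathcal E}|\xi_{ij}|\le\frac{\rho_0}2,\qquad\|(L-lI)\xi\|\le\nu\rho_0.\tag{20}$$
*Then the law (18) guarantees (3), and for all $t\ge0$,*
$$|u_p(t)|\le\frac{\rho(t)}4,\qquad\|x(t)-x^d(t)\|\le\frac{m\rho(t)}4.$$
*If in addition $\dot r(t)\to0$, then $x(t)-r(t)\mathbf 1\to0$, so consensus is achieved on the reference.*

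*Proof.* The idea is to bound velocities by comparison, and then to recover relative positions from the static estimate (11). Put $y=x-x^d$ and $\beta=(L-lI)\xi$. Then
$$\dot y=-Ay-\dot r\mathbf 1-e^{-lt}\beta,\qquad y(0)=0.\tag{21}$$
Define $z=-Ay-e^{-lt}\beta$, which equals $\dot y+\dot r\mathbf 1$ almost everywhere. Differentiating the definition gives
$$\dot z=-Az+\dot r\,A\mathbf 1+le^{-lt}\beta,\qquad z(0)=-\beta.\tag{22}$$
By (5) and (20), $\|e^{-lt}\beta\|\le\nu\rho(t)$. Since $A\mathbf 1\ge0$, the forcing in (22) is entrywise at most $\nu\rho\,(A\mathbf 1+l\mathbf 1)$ in absolute value.

Let $\psi=\mathbf 1+3l\tau$. By (13) and (19), $\mathbf 1\le\psi\le\frac32\mathbf 1$. Moreover,
$$\frac{d}{dt}(\rho\psi)+A(\rho\psi)\ge\rho\,(-l\psi+A\mathbf 1+3l\mathbf 1)\ge\rho\,(A\mathbf 1+l\mathbf 1).\tag{23}$$
The comparison principle gives $-\nu\rho\psi\le z\le\nu\rho\psi$. Consequently,
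$$\|Ay(t)\|\le\tfrac52\nu\rho(t).$$
Writing $y=H(Ay)$ and using (11)–(13), we obtain
$$|y_{ij}|\le15m\nu\rho,\qquad|u_p|=|y_p|\le\tfrac{15}2m\nu\rho,\qquad\|y\|\le\tfrac{15}2m^2\nu\rho.\tag{24}$$
Also $|x^d_{ij}|=e^{-lt}|\xi_{ij}|\le\rho/2$. Thus $|x_{ij}|\le\frac{31}{32}\rho$, and the other two bounds follow from (24).

If $\dot r\to0$, then (21) is an exponentially stable linear system whose input tends to zero. Hence $y\to0$. ∎

Condition (20) holds whenever the network starts at consensus on the reference. More generally, it holds if $|x_{ij}(0)|\le\nu\rho_0/(2\Delta)$ on all edges and $\|\xi\|\le\nu\rho_0/(2l)$. Some restriction on the initial state is unavoidable for general graphs and leader sets, in view of the necessary conditions in [5].

With $m=16n/k$, the speed limit in (19) is of order $k\rho/n$. The next theorem shows that this order is optimal.

**Theorem 3.** *Under Assumption 1, for every $1\le k\le n$,*
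$$\frac{k}{96n}\le v^*(\mathcal G,k)\le\frac kn,\tag{25}$$
*and for $k<n$,*
$$\frac{k}{96n}\le v^\circ(\mathcal G,k)\le\frac{\Delta k}{n-k}.\tag{26}$$
*More precisely, take a $(16n/k)$-balanced set of $k$ leaders, the law (18), and $x(0)=r(0)\mathbf 1$. For every $v$-Lipschitz reference $r$, every edge, every leader and every $t\ge0$,*
$$|x_{ij}|\le\frac{96n}{k}\,v,\qquad|u_p|\le\frac{48n}{k}\,v,\qquad\|x-r\mathbf 1\|\le\frac{768n^2}{k^2}\,v.\tag{27}$$

*Proof.* Here $\xi=\beta=0$, so (22) becomes $\dot z=-Az+\dot rA\mathbf 1$ with $z(0)=0$. Comparison with the constant vectors $\pm v\mathbf 1$ gives $\|z\|\le v$. Since $x-r\mathbf 1=-Hz$, the bounds (27) follow from Theorem 1. Taking $r=vt$ with any $v<k/(96n)$ proves both lower bounds.

For the upper bounds, consider any leader set and any input. Summing (1) over all agents, and then over the followers only, gives
$$\frac d{dt}\sum_{i\in\mathcal V}x_i=\sum_{p\in S}u_p,\qquad\frac d{dt}\sum_{i\notin S}x_i=\sum_{p\in S}\ \sum_{i\in\mathcal N_p\setminus S}(x_p-x_i).\tag{28}$$
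If $x-vt\mathbf 1$ is bounded, the time averages of the left sides tend to $nv$ and $(n-k)v$. The first right side is at most $k$ when $|u_p|\le1$. The second is at most $\Delta k$ when (3) holds with $\rho\equiv1$. ∎

Theorems 2 and 3 also give the order of the number of leaders required, and a quantitative form of the remark in [3] on choosing the gathering point.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) For $0<v<1/96$, the least number of leaders with which the speed $v$ is attainable under $|u_p|\le1$ lies between $nv$ and $96nv+1$.*

*(ii) Let $x(0)=0$ and $\rho(t)=\rho_0e^{-lt}$, with $l\le(k/n)^2/4608$. Require (3) and $|u_p|\le\rho$. One fixed set of $k$ leaders can gather the network at every point $x_\infty$ with $|x_\infty|\le k\rho_0/(512nl)$. No set of $k$ leaders can gather it at a point with $|x_\infty|>k\rho_0/(nl)$.*

*Proof.* For (i), use the upper bound in (25), and use (27) with $k=\lfloor96nv\rfloor+1\le n$.

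For (ii), apply Theorem 2 with $m=16n/k$ and $r\equiv x_\infty$. Then $\xi=-x_\infty\mathbf 1$, and (20) reduces to $l|x_\infty|\le\nu\rho_0$. The converse follows by integrating the first identity in (28). ∎

The guarantee on the edges does not depend on the linear form of (18). It is enough that each leader keeps its own tracking error small.

**Proposition 1.** *Let the hypotheses of Theorem 2 hold with $\nu$ replaced by $1/(128m)$. Then (3) holds under any leader control that maintains $|x_p-x^d_p|\le\rho/16$ for all $p\in S$. In particular, it holds if each leader applies the PPC law (6) with $\varepsilon=x_p-x_p^d$, $\varrho=\rho/16$ and any gain $\gamma>0$.*

*Proof.* Let $y=x-x^d$, and let $y^0$ be the solution of (21). With the smaller $\nu$, (24) gives $|y^0_{ij}|\le15\rho/128$ and $|y_p^0|\le\rho/16$.

The difference $f=y-y^0$ starts at zero. It satisfies $|f_p|\le\rho/8$ at the leaders and $\dot f_i=-(Af)_i$ at the followers. By (23), comparison on the follower coordinates gives $-\rho\psi/8\le f\le\rho\psi/8$, so $\|f\|\le3\rho/16$. Therefore
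$$|x_{ij}|\le\Big(\frac12+\frac{15}{128}+\frac38\Big)\rho<\rho.$$

For the law (6), consider the maximal solution in the region $|y_p|<\varrho$, $p\in S$, and suppose that it ends at a finite time. Up to that time $y$ is bounded, by the preceding argument. Hence $\zeta_p=y_p/\varrho$ satisfies $\dot\zeta_p=u_p/\varrho+O(1)$. As $\zeta_p\to\pm1$, the term $u_p/\varrho$ tends to $\mp\infty$, uniformly in time. So $|\zeta_p|$ stays away from one and the solution can be continued, a contradiction. ∎

We next allow a different forcing at every agent, with arbitrary time dependence. The velocity argument no longer applies, and we estimate the impulse response of each edge instead.

**Theorem 4.** *Under Assumption 1, let $S$ be $m$-balanced with $m\ge2$, and let $\rho$ be as in (4) with $l\le1/(18m^2)$. If $w$ is measurable and $\|w(t)\|\le W\rho(t)$, then the solution of*
$$\dot y=-Ay+w,\qquad y(0)=0,\tag{29}$$
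*satisfies, for all edges, leaders and times,*
$$|y_{ij}(t)|\le480\,m\ln m\cdot W\rho(t),\qquad|y_p(t)|\le15\,mW\rho(t).$$
*For any constant forcing $w$, one has $|y_{ij}(t)|\le12m\|w\|$.*

*Proof.* The matrix $P_t=e^{-At}$ is symmetric and nonnegative. The vector $P_t\mathbf 1$ is nonincreasing in $t$ and has integral $\tau$. In particular, $\|P_t\|\le1$. For constant $w$ we have $y=H(I-P_t)w$, so the last claim follows from (11).

Put $t_*=6m^2$. By (13), $\|P_{t_*}\|\le\|\tau\|/t_*\le1/2$, and by symmetry the same bound holds in the induced 1-norm. Since $lt_*\le1/3$ and $\sum_{s\ge0}e^{(s+1)/3}2^{-s}<5$, every vector $f$ satisfies
$$\int_0^\infty e^{lt}\|P_tf\|_1\,dt\le5\int_0^{t_*}\|P_tf\|_1\,dt.$$
Variation of constants and (5) now give
$$|f^Ty(t)|\le5W\rho(t)\int_0^{t_*}\|P_\theta f\|_1\,d\theta.\tag{30}$$
For $f=e_p$ the integral is at most $\tau_p\le3m$, which proves the bound at the leaders.

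Fix an edge $(i,j)$. Put $g(t)=P_t(e_i-e_j)$ and $\eta_a=\int_0^{t_*}|g_a(t)|\,dt$. We first reduce the estimate of $\eta$ to the two endpoints. Let $J=\{i,j\}$ and $K=\mathcal V\setminus J$. Then
$$\dot g_K=-A_{KK}g_K-A_{KJ}g_J,\qquad g_K(0)=0.$$
The kernel $e^{-A_{KK}t}(-A_{KJ})$ is nonnegative, so $\eta_K\le A_{KK}^{-1}(-A_{KJ})\eta_J$. The vector
$$\eta'=\eta_i\frac{He_i}{H_{ii}}+\eta_j\frac{He_j}{H_{jj}}$$
satisfies $(A\eta')_K=0$ and $\eta'_J\ge\eta_J$. Hence $\eta\le\eta'$, and
$$\|\eta\|_1\le\eta_i\frac{\tau_i}{H_{ii}}+\eta_j\frac{\tau_j}{H_{jj}}.\tag{31}$$

We claim that $|g_i(t)|\le3/t$ for $t>0$. Take $R$ and $\varphi$ from Lemma 2 with $\sigma=1/t$. Then
$$g_i(t)=(Re_i)^T(A+\sigma I)^2P_t\,\varphi.$$
The spectral norm of $(A+\sigma I)^2P_t$ is at most $\sigma^2\sup_{s\ge0}(1+s)^2e^{-s}=4\sigma^2/e$. The eigenvalues of $R$ lie in $(0,1/\sigma]$, so $\|Re_a\|_2^2\le R_{aa}/\sigma$ for every $a$. Bounding $\|\varphi\|_2$ by (10), we find
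$$|g_i(t)|\le\frac{4\sigma}{e}\Big(\varphi_i+|\varphi_j|\sqrt{R_{ii}/R_{jj}}\Big).$$
By Lemma 2, $R_{ii}=\varphi_i+R_{ij}\le1+R_{jj}$ and $|\varphi_j|\le R_{jj}$. Thus
$$\varphi_j^2\,\frac{R_{ii}}{R_{jj}}\le\varphi_j^2+|\varphi_j|\le\Big(|\varphi_j|+\frac12\Big)^2.$$
As $\varphi_i+|\varphi_j|\le1$, we obtain $|g_i(t)|\le6\sigma/e\le3/t$, as claimed.

Since also $|g_i|\le1$, we have $\eta_i\le\Lambda:=1+3\ln t_*$. On the other hand, $\eta_i\le H_{ii}+H_{ij}\le2H_{ii}$. As $\Lambda\ge2$, it follows that $\eta_i\le\Lambda\min\{1,H_{ii}\}$, and likewise for $j$. By (17) and (31), $\|\eta\|_1\le6m\Lambda$. Finally, $\Lambda\le16\ln m$ for $m\ge2$, and (30) completes the proof. ∎

**Remark 2.** By linearity, Theorem 4 bounds the additional error caused by disturbances in (1) under the law (18). It also bounds what is lost by actuating only the leaders. Let $x^d$ be any trajectory of the fully actuated system $\dot x^d=-Lx^d+u^d$ with $x^d(0)=x(0)$ and $\|u^d\|\le W$. If the leaders apply $u_p=x_p^d-x_p$, then $x-x^d$ solves (29) with $w=-u^d$. One set of $k$ leaders therefore reproduces the relative positions of all such trajectories to within $O((n/k)\ln(2n/k))\,W$.

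For bounded degree and $k\le n/2$, the factor $n/k$ is necessary, by (28) applied to $x^d=Wt\mathbf 1$. We do not know whether the logarithm is necessary.

It remains to compute the leaders.

**Proposition 2.** *Under Assumption 1, a $(33n/k)$-balanced set of $k$ leaders can be found by a randomized algorithm in expected time polynomial in $n$.*

*Proof.* An order with law $\pi$ can be sampled with $n$ linear solves. Start with a uniform vertex $b$ and $U=\mathcal V$. Choose the next vertex $a\in U$ with probability (14), remove it from $U$, set $b=a$, and repeat. This has the correct law by the strong Markov property and the memorylessness of the thresholds.

Draw $\lceil k^2(k+2)\ln n\rceil$ independent orders, with empirical distribution $\hat\pi$. There are at most $n^{k+1}$ pairs $(S,a)$ with $|S|=k$. By Hoeffding's inequality, with probability at least $1/2$ all of them satisfy
$$\pi(a\prec S)\le\hat\pi(a\prec S)+1/k.$$

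Now run the proof of Lemma 1 on $\hat\pi$. Given $q$, a set $Q$ with $\sum_aq(a)\mu(a\prec Q)\le|\mu|/(\kappa+1)$ can be found by fixing the $\kappa$ draws one at a time, without increasing the conditional expectation. If $Q'$ has been fixed and $s$ draws remain, this expectation is the explicit sum
$$\sum_{\prec}\mu(\prec)\sum_{a\prec Q'}q(a)\,q(\{b:a\prec b\})^s.$$
With these responses, $O(k^2\ln n)$ rounds of multiplicative weights [9] give a list of sets whose uniform distribution satisfies (8) up to a factor of two. A realization serving three quarters of the mass is found by inspecting the list.

The output thus satisfies $\hat\pi(a\prec S)\le32/k$ for all $a$. By (15), it is $(33n/k)$-balanced with probability at least $1/2$. We check this with one matrix inversion, and repeat if the check fails. ∎

We close this section with two observations. First, by (15), every superset of an $m$-balanced set is $m$-balanced. List the sets of Theorem 1 for $k=1,2,4,\dots$, omit repetitions, and append the remaining agents. The first $k$ agents of this single list are then $(64n/k)$-balanced for every $k$. Second, Theorems 2 and 4 and the bounds (27) hold with the same leaders and constants for positions in $\mathbb R^d$ with any norm. To see this, apply the scalar estimates to each linear functional of norm one.

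## IV. EXAMPLES

The first example shows that the factors $(n/k)^2$ above have the right order in the worst case. The second shows that near-optimality for two usual selection criteria does not give the speed in (25).

**Chain.** In a chain, any $k<n$ leaders leave a run of $N\ge(n-k)/(k+1)$ consecutive followers. Suppose that $x-vt\mathbf 1$ is bounded under some control, and let $\bar y$ be a limit point of its time averages. Along the run,
$$\bar y_{i+1}-2\bar y_i+\bar y_{i-1}=v,$$
where a missing neighbour at an end of the chain is given the value of the end agent. The entries of $\bar y$ therefore have a spread of at least $vN^2/8$, and
$$\sup_t\|x(t)-vt\mathbf 1\|\ge vN^2/16.$$
For $k\le n/2$, no controller can thus improve the order of the tracking error in (27).

A sine test vector on the run also gives $\lambda_{\min}(A)\le\pi^2/(N+1)^2$. So under (18), for every leader set, the closed loop has a mode that decays at rate $O((k/n)^2)$.

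**Chain attached to a clique.** Join one end of a chain of $n/2$ agents, by a single edge, to a complete graph on $n/2$ agents. Let $n$ be large and $2\le k\le\sqrt n$. Space the leaders evenly along the chain, with one at each end.

By (16), the coherence index $\operatorname{tr}H$ is $O(n^2/k)$. The columns of $H$ that belong to the clique contribute at most $3n/2$ to each entry of $\tau$. Those of the chain contribute $O((n/k)^2)$, by comparison with a parabola on each gap plus a constant of order $n/k$. Hence $\lambda_{\min}(A)\ge1/\|\tau\|=\Omega((k/n)^2)$.

Both indices are optimal up to constant factors. Indeed, any leader set splits the followers of the chain into at most $k+1$ runs. A run of length $N$ contributes at least $N(N+2)/6$ to $\operatorname{tr}H$, and it forces $\lambda_{\min}(A)\le\pi^2/(N+1)^2$.

Nevertheless, with this placement the connecting edge must pull the whole clique. No speed above $2/n$ is attainable, whatever the inputs. A $(16n/k)$-balanced set attains every speed below $k/(96n)$, which is better by a factor of order $k$.

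## V. CONCLUSIONS

We have shown that, with relative positions and inputs bounded by a constant $\rho$, the best speed at which $k$ leaders can move a first order consensus network is of order $k\rho/n$ on every connected undirected graph. It suffices to choose the leaders so that no follower would take over more than a constant multiple of the fair share $n/k$ if promoted. Such leaders always exist and can be found in expected polynomial time. Under the stated conditions on the decay rate, the reference and the initial state, they enforce decaying performance bounds with either a proportional law or a PPC law.

It remains open whether the logarithm in Theorem 4 can be removed, and what the best constant in (25) is. Switching graphs and second order agents are not covered by the present arguments.

## REFERENCES

[1] C. P. Bechlioulis and G. A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Transactions on Automatic Control*, 53(9):2090–2099, 2008.

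[2] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. arXiv:2411.03390, 2024.

[3] F. Chen and D. V. Dimarogonas. Consensus control for leader-follower multi-agent systems under prescribed performance guarantees. arXiv:1904.12771, 2019.

[4] F. Chen and D. V. Dimarogonas. Leader–follower formation control with prescribed performance guarantees. *IEEE Transactions on Control of Network Systems*, 8(1), 2021.

[5] F. Chen and D. V. Dimarogonas. On topological conditions for enabling transient control in leader-follower networks. arXiv:2312.03246, 2023.

[6] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8(4), 2020.

[7] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran. Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach. arXiv:1306.4949, 2013.

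[8] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[9] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

[10] T. Gustavi, D. V. Dimarogonas, M. Egerstedt, and X. Hu. Sufficient conditions for connectivity maintenance and rendezvous in leader–follower networks. *Automatica*, 46(1), 2010.

[11] F. Y. Hunt. Finding optimal sinks for random walkers in a network. arXiv:1704.02365, 2017.

[12] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *ACM Symposium on Theory of Computing*, 2020. arXiv:1910.14008.

[13] Y. Karayiannidis, D. V. Dimarogonas, and D. Kragic. Multi-agent average consensus control with prescribed performance guarantees. In *IEEE Conference on Decision and Control*, pages 2219–2225, 2012.

[14] L. Macellari, Y. Karayiannidis, and D. V. Dimarogonas. Multi-agent second order average consensus with prescribed transient behavior. *IEEE Transactions on Automatic Control*, 62(10):5282–5288, 2017.

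[15] R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control*, 49(9):1520–1533, 2004.

[16] S. Patterson and B. Bamieh. Leader selection for optimal network coherence. In *IEEE Conference on Decision and Control*, pages 2692–2697, 2010.

[17] S. Patterson, N. McGlohon, and K. Dyagilev. Optimal $k$-leader selection for coherence and convergence rate in one-dimensional networks. arXiv:1604.07094, 2016.

[18] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt. Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM Journal on Control and Optimization*, 48(1):162–186, 2009.

[19] L. Vassio, F. Fagnani, P. Frasca, and A. Ozdaglar. Message passing optimization of harmonic influence centrality. *IEEE Transactions on Control of Network Systems*, 1(1), 2014.
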